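# Weighted target set selection on arbitrary graphs: Trading formulation size for integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted target set selection (WTSS) problem asks for a cheapest set of nodes whose activation spreads, under a threshold rule, to a whole network. Tight and compact formulations are known for trees and cycles. We study how large a formulation must be to guarantee integrality gap $\rho$ on arbitrary graphs with $n$ nodes. The formulation may depend on the graph and the thresholds in any way, but not on the weights. For $2n\le\rho\le 2^{\gamma(n/\log n)^{1/3}}$, where $\gamma>0$ is a constant, we show that the answer for linear formulations is exponential in $\sqrt{n/\log\rho}$, up to powers of $\log n$ in the exponent. An explicit hierarchy attains this size on every graph. The lower bound is unconditional and holds on graphs of maximum degree three. In particular, size $2^{n^{1/2+o(1)}}$ is necessary and sufficient for a polynomial gap in the worst case. Finally, we show that a semidefinite formulation of size $2^{n^{1/3+o(1)}}$ already has a polynomial gap.

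**KEYWORDS**

extended formulations, influence maximization, integer programming, integrality gap, semidefinite programming, social networks

## 1 | INTRODUCTION

Target set selection, in the form studied by Chen [9], is a basic model of viral marketing. An *instance* consists of a connected undirected graph $G=(V,E)$ with $n$ nodes and thresholds $1\le g_i\le \deg(i)$. A chosen set of nodes is active at the outset. Any other node $i$ turns active once $g_i$ of its neighbors are active. We call the chosen set a *target set* if all nodes eventually turn active. Given positive weights $b_i$, the weighted target set selection (WTSS) problem seeks a target set of least total weight. Even with unit weights, the problem is hard to approximate [8, 9].

Mathematical programming work on the problem has concentrated on the strength of linear programming (LP) relaxations. The early models index activation by time [28, 31] or by a linear order [2]. Raghavan and Zhang [25] showed that these are weak even on trees, and they gave tight and compact formulations for trees and cycles. Their purpose was to obtain strong formulations for arbitrary graphs. With dicycle inequalities added, their tree formulation drives a branch-and-cut method that performs very well on real networks [24]. They also adapted the set covering model of Fischetti et al. [10].

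This paper is motivated by the question behind that program: how strong can a formulation of a given size be on arbitrary graphs? A *linear formulation* of an instance is a system of linear equations and inequalities, in node variables $x\in\mathbb R^V$ and any auxiliary variables, such that the incidence vector of every target set extends to a feasible point. Its *size* is its number of inequalities. It has *gap* at most $\rho$ if, for all positive weights, the minimum of $\sum_i b_ix_i$ over the system is at least $1/\rho$ times the optimal value. As in all the models above, the weights appear only in the objective. Logarithms are to base two.

When $g_i=\deg(i)$, target sets are vertex covers. Known results on vertex cover therefore rule out small formulations whose gap is a constant below two [6, 12, 22]. Larger gaps lead to monotone computation. Hrubeš [15] showed that the covering inequalities of a monotone formula are implied by a small linear program. For monotone circuits, the same holds if the right-hand sides are lowered to a sufficiently small $\varepsilon>0$ [16]. Lower bounds for related matrices at inverse polynomial $\varepsilon$ appear in [18, 21].

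The closest earlier result is due to Göös et al. [11]. They proved that Sherali–Adams refutations of degree $n^{o(1)}$ can need coefficients of size $\exp(n^{\Omega(1)})$ to simulate resolution. Their theorem concerns one hierarchy and does not determine the exponents. They asked for analogues in communication complexity, which is the setting needed to treat all formulations at once.

### 1.1 | Contributions and organization of the paper

In Section 2, we construct formulations for arbitrary graphs. For $2n\le\rho\le2^n$, Section 2.2 gives a linear formulation with gap at most $\rho$ and size $2^{O(\sqrt{n/\log\rho}\,\log^2n)}$. Section 2.3 adds semidefinite constraints, which for $\rho\ge3n^3$ replace the square root by a cube root, up to logarithmic factors.

In Section 3, we show that no linear formulation does substantially better. For $2\le\rho\le2^{\gamma(n/\log n)^{1/3}}$, some graph of maximum degree three requires size $2^{\Omega(\sqrt{n/(\log n\log\rho)})}$. The proof follows the stage-by-stage amplification plan of [11]. The main new work is to carry it out for arbitrary nonnegative factorizations, with stages small enough to match the upper bound.

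Section 4 combines the bounds and applies them to the formulations in the literature. Section 5 discusses the ranges of $\rho$ that remain open.

## 2 | FORMULATIONS FOR THE WTSS PROBLEM ON ARBITRARY GRAPHS

We first relate the gap of a formulation to one family of valid inequalities. We then present a hierarchy of linear formulations and its semidefinite strengthening.

### 2.1 | Blocking sets

A nonempty set $B\subseteq V$ is *blocking* if every $i\in B$ has fewer than $g_i$ neighbors outside $B$. The first node of such a set to turn active must be a selected node. Conversely, if some nodes never turn active, they form a blocking set. Hence $X$ is a target set if and only if it meets every blocking set. Write $x(B)=\sum_{i\in B}x_i$. Part (b) below is the standard factorization argument [7, 33].

**Proposition 1.** *(a) A formulation that implies $x\ge0$ and $x(B)\ge\varepsilon$ for all blocking sets $B$ has gap at most $n/\varepsilon$.*

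*(b) If a linear formulation has size $N$ and gap at most $\rho$, there are nonnegative functions $a_j,c_j$ such that, for all target sets $X$ and blocking sets $B$,*

$$|X\cap B|=\frac1\rho+\sum_{j=0}^{N}a_j(X)\,c_j(B).\tag{1}$$

*Proof.* For (a), the set $\{i:x_i\ge\varepsilon/n\}$ meets every blocking set and has weight at most $(n/\varepsilon)\sum_ib_ix_i$.

For (b), put weight 1 on $B$ and let the other weights tend to zero. The optimal value is at least 1, so the formulation implies $x(B)\ge1/\rho$. By Farkas' lemma, on the feasible region $x(B)-1/\rho$ is a nonnegative combination of the constant 1 and the $N$ slacks. Evaluate this identity at a fixed extension of each $X$. ■

### 2.2 | A hierarchy of extended formulations

We describe an activation order by a *record* with $O(n^2)$ entries. Each position $t\in[n]=\{1,\dots,n\}$ has one entry, which holds a node and a binary flag. The other entries are pointers to positions: $\pi_i$ for $i\in V$, and $\pi_{t,j}$ for $t,j\in[n]$. Number the nodes arbitrarily. A record should obey three rules.

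- (R1) Position $\pi_i$ holds node $i$.
- (R2) If position $t$ holds node $i$ and is not flagged, then for every $j\le g_i$ we have $\pi_{t,j}<t$, and position $\pi_{t,j}$ holds a neighbor of $i$.
- (R3) In the same situation, for $j<g_i$, the node at $\pi_{t,j}$ has a smaller number than the node at $\pi_{t,j+1}$.

Every target set has such a record: list the nodes in order of activation and flag the selected ones.

A *partial record* $\alpha$ fills in $|\alpha|$ of the entries. It is *contradictory* if these entries already break a rule. Following Sherali and Adams [29], we create a variable $\lambda_\alpha$ for each partial record with $|\alpha|\le r$. We call the resulting model REC$_r$:

$$(\mathrm{REC}_r)\qquad\text{Minimize}\quad\sum_{i\in V}b_ix_i\tag{2}$$

$$\text{Subject to}\quad\lambda_\alpha=\sum_{\text{values }a}\lambda_{\alpha\cup\{e\mapsto a\}}\qquad\forall\,|\alpha|<r,\ \text{entries }e\text{ unfilled in }\alpha,\tag{3}$$

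$$\lambda_\alpha=0\qquad\forall\text{ contradictory }\alpha,\tag{4}$$

$$x_i=\sum_{t\in[n]}\lambda_{\{t\mapsto(i,\text{ flagged})\}}\qquad\forall i\in V,\tag{5}$$

$$\lambda_\emptyset=1,\qquad\lambda\ge0.\tag{6}$$

Constraints (3) and (6) provide consistent probability distributions on all sets of at most $r$ entries. Constraint (4) enforces the rules, and constraint (5) recovers the node variables. The record of a target set gives a feasible 0-1 point, so REC$_r$ is a formulation of size $n^{O(r)}$.

Fix a feasible point. Let $1_\alpha$ be the indicator of $\alpha$ on the set of all complete records, whether or not they obey the rules. Setting $\mathcal L[1_\alpha]=\lambda_\alpha$ defines a linear functional on the span of these indicators. To see this, choose a default value for each entry. The indicators that use no default value are linearly independent, and (3) eliminates default values from $\lambda_\alpha$ exactly as the corresponding identity eliminates them from $1_\alpha$.

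We will repeatedly use one consequence. If a function is computed by a decision tree of depth at most $r$ and is nonnegative at all noncontradictory leaves, then its $\mathcal L$-value is nonnegative. We identify events with their indicators and ignore contradictory leaves.

Fix a blocking set $B$. A position is *marked* if it holds a node of $B$. Let $\chi_t$ indicate that $t$ is marked.

**Steps.** From a marked, unflagged position $t$, an earlier marked position can be found by reading $O(\log n)$ entries. Let $t$ hold node $i$, and let $o_1<\dots<o_l$ be the neighbors of $i$ outside $B$, so that $l<g_i$. To probe an index $j\le g_i$, read $\pi_{t,j}$ and the position it points to. Either this position is marked, or it holds some node $o_{\phi(j)}$.

Put $\phi(0)=0$ and $\phi(g_i+1)=l+1$. Binary search maintains indices $j<j'$ with $\phi(j)\ge j$ and $\phi(j')<j'$. Reaching $j'=j+1$ would give $\phi(j+1)\le\phi(j)$. This is impossible at the two ends and breaks (R3) elsewhere. Thus some probe finds a marked position.

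**Walks.** Divide $[n]$ into $p$ consecutive blocks of length at most $K=\lceil n/p\rceil$. A *walk* starts at a marked position of a block and takes up to $d$ steps. It *succeeds* as soon as it stands on a position that is flagged or lies before the block. Otherwise it *fails*, having found $d$ marked positions of the block that precede its start.

Let $M_j$ be the sum of $\mathcal L[\chi_t]$ over the first $j$ blocks. Let $S_j$ be the sum of $\mathcal L[t\text{ is marked and flagged}]$ over block $j$. Summing over the position at which a walk in block $j$ stops gives

$$\mathcal L[\text{success}]\le M_{j-1}+S_j.\tag{7}$$

By (5), $\sum_jS_j=x(B)$. Also $M_p\ge1$, because $\mathcal L[\chi_t]\ge\mathcal L[\pi_i=t]$ for any fixed $i\in B$. It follows by induction on $j$ that

$$\text{if }M_j-M_{j-1}\le A(M_{j-1}+S_j)\text{ for all }j,\text{ then }x(B)\ge(A+1)^{-p}.\tag{8}$$

The next proof converts the sample-and-descend algorithm of Aldous [3] into a linear inequality by a symmetry argument.

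**Theorem 1.** *For every instance and every $2n\le\rho\le2^n$, some level of REC has gap at most $\rho$ and size $2^{O(\sqrt{n/\log\rho}\,\log^2n)}$.*

*Proof.* Put $d=\lceil\sqrt{K/\log n}\,\rceil$ and $s=\lceil2K/d\rceil$. Let $r$ be a sufficiently large constant multiple of $s+d\log n$.

Fix a position $t$ in block $j$, and draw $u_1,\dots,u_{s+1}$ independently and uniformly from this block. If $t$ is marked, walk from the earliest marked position among $t,u_1,\dots,u_s$. Below, $\mathbb E$ averages over the samples.

Let $E_l$ be the event that $t$ and $u_l$ are marked and $u_l$ strictly precedes every other marked sample. These events are disjoint, so symmetry gives $\mathbb E\,\mathcal L[E_{s+1}]\le\mathcal L[\chi_t]/(s+1)$. If the walk fails and $u_{s+1}$ is one of the $d$ positions that it finds, then $E_{s+1}$ occurs. The walk does not use $u_{s+1}$, and therefore

$$\frac dK\,\mathbb E\,\mathcal L[\text{failure}]\le\frac{\mathcal L[\chi_t]}{s+1}.$$

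Thus failure accounts for at most half of $\mathcal L[\chi_t]$. By (7), $\mathcal L[\chi_t]\le2(M_{j-1}+S_j)$. Now (8) and Proposition 1 bound the gap by $n(2K+1)^p\le(3n^2)^p$.

When $p=1$, we may replace $t$ by the position $\pi_i$ for some $i\in B$. This position is always marked, so the same argument gives $1\le2x(B)$ and a gap of at most $2n$.

Choose $p=\max\{1,\lfloor\log\rho/\log(3n^2)\rfloor\}$. Then $K=O(n\log n/\log\rho)$ and $r=O(\sqrt{n/\log\rho}\,\log n)$. ■

### 2.3 | A semidefinite strengthening

Let SREC$_r$ consist of REC$_{3r}$ and the following constraints of Lasserre type [19]:

$$\big(\lambda_{\alpha\cup\beta\cup\beta'}\big)_{|\beta|,|\beta'|\le r}\succeq0\qquad\forall\,|\alpha|\le r.\tag{9}$$

A matrix entry is zero when the three partial records conflict. The record of a target set makes each matrix an outer square, so it remains feasible. Counting a matrix constraint by its order, SREC$_r$ has size $n^{O(r)}$.

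Suppose that $r\ge2$, that $Y$ is a sum of at most $N$ of the indicators $\chi_t$, and that $\varphi$ is a polynomial of degree at most $r$ that is nonnegative on $[0,N]$. Then

$$\mathcal L[1_\alpha\,\varphi(Y)]\ge0\qquad\forall\,|\alpha|\le r.\tag{10}$$

Indeed, the Markov–Lukács theorem [32, Theorem 1.21.1] gives $\varphi(y)=\varphi_0(y)+y\varphi_1(y)+(N-y)\varphi_2(y)$, where each $\varphi_l$ is a sum of squares of polynomials of degree at most $r/2$. Both $Y$ and $N-Y$ are sums of indicators, and an indicator equals its square. So (9) applies.

We use Chebyshev polynomials in the way Potechin [23] does for the ordering principle. The resulting cube root parallels quantum local search [1].

**Theorem 2.** *For every instance and every $3n^3\le\rho\le2^n$, some level of SREC has gap at most $\rho$ and size $2^{O((n\log n/\log\rho)^{1/3}\log^2n)}$.*

*Proof.* Put $d=\lceil K^{1/3}\rceil$. Let $T$ be a Chebyshev polynomial for the interval $[d,K+1]$, scaled so that $T(0)=1$. Degree $O(\sqrt{K/d}\,\log n)$ suffices to make $|T|\le1/(8K)$ on that interval. On $[0,d]$, the polynomial $T$ is positive, decreasing, and convex.

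Define $\psi(y)=T(y)-1+y/(4K)$ and $\Delta\psi(y)=\psi(y+1)-\psi(y)$. Then

$$\Delta\psi\ge0\ \text{ on }[d,K],\qquad\Delta\psi\ge-1\ \text{ on }[0,K],\qquad\psi(y)\le-\frac y{2K}\ \text{ on }[0,K].\tag{11}$$

For the last inequality, observe that $\psi\le-5/8$ on $[d,K]$, and use convexity and $\psi(0)=0$ on $[0,d]$.

Let $r$ be a sufficiently large constant multiple of $K^{1/3}\log n$. Let $Y$ count the marked positions of block $j$, and let $Y_t$ count those before $t$. Telescoping over the block gives the identity

$$\psi(Y)=\sum_t\chi_t\,\Delta\psi(Y_t).$$

Split $\chi_t$ into the leaves $\alpha$ of the walk from $t$. At a failing leaf, $Y_t$ equals $d$ plus a sum of at most $K-d$ indicators. Hence $\mathcal L[1_\alpha\Delta\psi(Y_t)]\ge0$ by (10) and (11). At a successful leaf, this quantity is at least $-\lambda_\alpha$. Using (7), and then (10) for the last inequality in (11), we obtain

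$$-K(M_{j-1}+S_j)\le\mathcal L[\psi(Y)]\le-\frac{M_j-M_{j-1}}{2K}.$$

By (8), the gap is at most $n(2K^2+1)^p\le(3n^3)^p$. Choose $p=\lfloor\log\rho/\log(3n^3)\rfloor$. ■

## 3 | A LOWER BOUND FOR ALL LINEAR FORMULATIONS

Our instances consist of $L$ stages, each with $O(k^2\log k)$ nodes. In any identity (1) whose number of terms is a small enough exponential in $k$, we follow a part of the right-hand side through the stages. This part starts with value at least $1/\rho$, doubles at each stage, and can never exceed 1.

### 3.1 | Constructing the instances

Let $k$ be a large power of two. The construction uses an even constant $m$ and integers $h,q=\Theta(k)$, which are specified in Sections 3.2 and 3.3. We begin with an acyclic network, whose vertices we call *cells*.

The Beneš network has $O(\log k)$ layers of $k$ cells and out-degree at most two. Every permutation from its inputs to its outputs can be routed along disjoint paths [20, Section 3.2]. We fix one such routing for each permutation. A stage has two parts.

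- The *mixer* consists of $h$ Beneš networks in series, followed by $k$ *exit* cells. Output $j$ of each copy has an arc to input $j$ of the next copy, or to exit $j$ after the last copy. The inputs of the first copy are the *entrances* of the stage.
- The *grid* has cells $(p,w)$, with column $p\in[q]$ and row $w\in[k]$. Cell $(p,w)$ has arcs to $(p,w+1)$ and $(p+1,w)$ when these exist. Cell $(q,w)$ has an arc to entrance $w$ of the next stage, if there is one.

Each exit $e$ has a variable pointer $\sigma(e)\in[q]$. Its only *successor* is the cell $(\sigma(e),1)$ in the grid of its stage. The successors of other cells are the heads of their arcs. The *source* is entrance 1 of stage 1.

Given a set $z$ of *lit* cells, a cell is *stuck* if it is lit and has no lit successor. Let $\mathrm{viol}(z,\sigma)$ be the number of stuck cells, plus one if the source is not lit.

We encode $z$ by two vectors indexed by cells. The vector $u$ has entries $u_e\in[m]$, and $v$ has entries $v_e\subset[m]$ with $|v_e|=m/2$. They define $z(u,v)=\{e:u_e\in v_e\}$. The next reduction passes through monotone circuits, as in [5].

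**Proposition 2.** *There is a constant $C_0$ such that, for every $n\ge C_0Lk^2\log k$, some instance with $n$ nodes, maximum degree three, and thresholds at most two has target sets $X(u,\sigma)$ and blocking sets $B(v)$ with*

$$|X(u,\sigma)\cap B(v)|=\mathrm{viol}(z(u,v),\sigma)\qquad\forall\,u,\sigma,v.$$

*Proof.* A *view* of a cell $e$ specifies $u_e$, the pointer $\sigma(e)$ if $e$ is an exit, and the values of $u$ on the resulting successors. Create a circuit input for each view, and further inputs $y_1,\dots,y_m$.

For $\alpha\in[m]$, gate $[e,\alpha]$ is an OR over the views of $e$ with $u_e=\alpha$. The term of a view is the AND of its input and the gates $[e',\alpha']$ given by its successors and their values. The output is $\bigvee_\alpha(y_\alpha\wedge[\text{source},\alpha])$. The circuit has $O(Lk^2\log k)$ wires.

The pair $(u,\sigma)$ defines an assignment that makes true exactly its own views and $y_{u_{\text{source}}}$. By backward induction, all gates $[e,u_e]$ are true, and so is the output.

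The vector $v$ defines a second assignment. It makes false exactly the views under which their cell would be stuck, and the inputs $y_\alpha$ with $\alpha\notin v_{\text{source}}$. Then $[e,\alpha]$ is false whenever $\alpha\in v_e$, and so is the output. Exactly $\mathrm{viol}(z(u,v),\sigma)$ inputs are true in the first assignment and false in the second.

Add a wire from the output to every input. Using binary trees, arrange that each gate has at most two incoming wires and at most three wires in all. Turn every gate and input into a node, with threshold 2 for a binary AND and threshold 1 otherwise.

Replace each wire from $i$ to $j$ by new nodes $o_0,\dots,o_3$ and edges $io_0$, $o_0o_1$, $o_0o_2$, $o_1o_3$, $o_2o_3$, $o_3j$. Node $o_3$ has threshold 2, and the others have threshold 1. To reach exactly $n$ nodes, subdivide one edge $io_0$ with nodes of threshold 1.

Let $X(u,\sigma)$ consist of the true inputs of the first assignment. They activate the output, then all inputs, and then all nodes. Let $B(v)$ consist of the inputs and gates that are false in the second assignment, including the copies of the output, together with all nodes on wires leaving them. Each of these nodes has fewer neighbors outside $B(v)$ than its threshold. ■

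### 3.2 | Averages of products

In this section, $a$ and $c$ denote functions with values in $[0,1]$. Let $\nu_z$ be the uniform distribution on pairs $(u,v)$ with $z(u,v)=z$, and put

$$\langle a,c\rangle_z=\mathbb E_{\nu_z}[a(u)c(v)].$$

Let $z_e\in\{0,1\}$ indicate whether $e\in z$. Our first tool is a form of the pattern matrix method [30].

**Proposition 3.** *If $m>256$, then $\langle a,c\rangle_z$ is everywhere within $16^{-h}$ of a polynomial of degree less than $h$ in the variables $z_e$.*

*Proof.* Let $H(u_e,v_e)$ be $1$ if $u_e\in v_e$ and $-1$ otherwise. The density of $\nu_z$ with respect to the uniform distribution is $\prod_e(1+(2z_e-1)H(u_e,v_e))$. The rows and columns of $H$ have mean zero, and distinct rows have correlation $-1/(m-1)$. Its operator norm with respect to the uniform measures is therefore $(m-1)^{-1/2}\le1/16$.

Take the orthogonal decompositions $a=\sum_Sa_S$ and $c=\sum_Sc_S$, in which the part indexed by $S$ depends only on the coordinates in $S$ and has mean zero in each of them. The coefficient of $\prod_{e\in S}(2z_e-1)$ has absolute value at most $16^{-|S|}\|a_S\|_2\|c_S\|_2$. Sum over $|S|\ge h$ and apply the Cauchy–Schwarz inequality. ■

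We also use a standard *simulation* [14]. Let $z,T_1,\dots,T_\ell$ be disjoint sets of cells, and take a 0-1 matrix with at most $m/2$ rows. Represent its rows by elements of $[m/2]$. Represent each column by the set of rows where it has a 1, padded to size $m/2$ from the other half of $[m]$.

Given an $\ell$-tuple of rows and an $\ell$-tuple of columns, copy their $i$th coordinates to all cells of $T_i$. Give each remaining cell a fixed pair, lit exactly when the cell is in $z$. Then apply an independent random permutation of $[m]$ at each cell. For fixed permutations, $u$ depends only on the rows and $v$ only on the columns. The pair $(u,v)$ has distribution $\nu_{z\cup\bigcup_{i\in Z}T_i}$, where $Z$ is the set of coordinates at which the matrix entry is 1.

The second tool says that lighting a random one of many disjoint sets loses little. It is a variant of the corruption bound for set disjointness [4, 27]. For $S\subseteq[\ell]$, let $\mathbb E_S$ average over pairs $\alpha,\beta\in[3]^\ell$ that agree exactly on $S$.

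**Proposition 4.** *Let $\theta>0$, and let $0\le a_i\le a$ for $i\in[\ell]$.*

*(a) For functions $a,a_i$ of $\alpha$ and $c$ of $\beta$,*

$$\frac1\ell\sum_i\big(\mathbb E_\emptyset[a_ic]-\mathbb E_{\{i\}}[a_ic]\big)\le\theta\,\mathbb E_\emptyset[ac]+4e^{-\theta^2\ell/32}.$$

*(b) For functions $a,a_i$ of $u$ and $c$ of $v$, any set $z$, and pairwise disjoint sets $T_1,\dots,T_\ell$,*

$$\frac1\ell\sum_i\big(\langle a_i,c\rangle_z-\langle a_i,c\rangle_{z\cup T_i}\big)\le\theta\langle a,c\rangle_z+4e^{-\theta^2\ell/32}.$$

*Proof.* See Appendix A. ■

The third tool splits a function into pieces, each with a *label* $I$. Outside its label, a piece cannot concentrate on a few values of a coordinate. This is a sequential counterpart of the dense decompositions in [13, 18].

**Proposition 5.** *Let $\sigma$ be uniform on $[q]^k$ and let $\Lambda>1$. Every $a:[q]^k\to[0,1]$ is a sum of nonnegative functions $a_I$, $I\subseteq[k]$, such that $\mathbb E\,a_I\le\Lambda^{-|I|}$ and*

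$$\mathbb E[a_I\mid\sigma_1,\dots,\sigma_j]\le\Lambda\,\mathbb E[a_I\mid\sigma_1,\dots,\sigma_{j-1}]\qquad\forall j\notin I.\tag{12}$$

*If $a$ is constant, then $a_\emptyset=a$. Moreover, $\mathbb E[a_I\mid\sigma_S]\le\Lambda^{|S\setminus I|}q^{|S\cap I|}\,\mathbb E\,a_I$ for every $S\subseteq[k]$.*

*Proof.* Process $j=k,k-1,\dots,1$. For each current piece and each value of $\sigma_1,\dots,\sigma_{j-1}$, let $\varphi(\sigma_j)$ be the conditional mean of the piece. Let $\tau$ be the $\lceil q/\Lambda\rceil$th largest value of $\varphi$. Split the piece in the proportions $\min(\varphi,\tau)$ and $(\varphi-\tau)_+$, and add $j$ to the label of the second part.

The first part satisfies (12). The second is supported on at most $q/\Lambda$ values of $\sigma_j$ for each prefix. Subsequent splits multiply by functions of $\sigma_1,\dots,\sigma_{j-1}$, so they preserve both properties. Hence the support of $a_I$ has measure at most $\Lambda^{-|I|}$.

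For the last assertion, sample the coordinates in order from the distribution proportional to $a_I$. By (12), each coordinate outside $I$ takes any given value with conditional probability at most $\Lambda/q$. ■

The last tool bounds finite differences. A function $F$ on the subsets of $[\ell]$ has *weight* at most $W$ if it is a nonnegative combination, with coefficients summing to at most $W$, of functions

$$Z\mapsto\langle a,c\rangle_{z\cup\bigcup_{i\in Z}T_i}.$$

The functions $a,c$ and the disjoint sets $z,T_1,\dots,T_\ell$ may vary from term to term. Let $f(t)$ be the average of $F$ over sets of size $t$, and let $\Delta f(t)=f(t+1)-f(t)$.

**Proposition 6.** *There are constants $0<\eta\le1/10$ and $0<\delta\le\eta^2/128$ and an even constant $m>256$ with the following property for all large $\ell$. If $F$ has weight at most $W$ and $f(t)\le\Gamma(1+\eta)^t$ for all $t$, then*

$$|\Delta^sf(0)|\le2\cdot20^{-s}\,\Gamma+2^{-\delta\ell}W\qquad\forall\,1\le s\le\delta\ell.$$

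*Proof.* See Appendix B. ■

### 3.3 | Doubling from stage to stage

Take $\eta,\delta,m$ from Proposition 6 and put

$$h=\lfloor\delta k/4\rfloor,\qquad D=\lfloor\delta'k\rfloor,\qquad\Lambda=\lceil8^{1/\delta'}\rceil,\qquad q=\Lambda^2k.$$

Call a label *small* if it has at most $D$ elements. We choose the constant $0<\delta'\le\delta/8$ so that $m^D$ times the number of small labels is at most $2^h$ for large $k$.

Suppose that the instance of Proposition 2 has a linear formulation of size $N$ and gap at most $\rho$. Restrict (1) to the sets $X(u,\sigma)$ and $B(v)$, discard vanishing terms, and scale every factor to have maximum 1. This gives

$$\mathrm{viol}(z(u,v),\sigma)=\sum_R\kappa_R\,a_R(u,\sigma)\,c_R(v),\tag{13}$$

where one term is the constant $1/\rho$. No term exceeds $n$, so $W=\sum_R\kappa_R\le n(N+2)$.

**Labels.** We label the stages from last to first, starting with the single function $a^{L+1}_{R,\emptyset}=a_R$. Apply Proposition 5 to each $a^{i+1}_{R,J}$ as a function of the pointers of stage $i$, separately for every value of its other arguments. Call the pieces $a^i_{R,J,I}$, and put $a^i_{R,I}=\sum_Ja^i_{R,J,I}$. Thus $I$ is a set of exits of stage $i$, and $\sum_Ia^i_{R,I}=a_R$. Averaging over the pointers of stage $i$ gives

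$$\sum_{|I|>D}\mathbb E\,a^i_{R,I}\le4^k\Lambda^{-D-1}\le2^{-k}.\tag{14}$$

**Histories.** A *history* at stage $i$ specifies the lit cells and pointers of all earlier stages, and one entrance $w_0$ of stage $i$. We require that, once $w_0$ is lit, the source is lit and no cell of an earlier stage is stuck. At stage 1, the only history has $w_0=1$.

Fix a history. A choice $\omega$ of $h$ permutations partitions the mixer of stage $i$ into $k$ paths from entrances to exits, which we call *tracks*. For $Z\subseteq[k]\setminus\{w_0\}$, let $z(\omega,Z)$ consist of the lit cells of the history and the tracks that start in $Z\cup\{w_0\}$. The stuck cells are then exactly the $|Z|+1$ lit exits of stage $i$.

For a function $a(u,\sigma)$, let $\bar a(u)$ be its average over the pointers of stages $i,\dots,L$, with the earlier pointers fixed by the history. Define

$$F_\omega(Z)=\sum_R\kappa_R\sum_{\substack{I\text{ small}\\ I\cap z(\omega,Z)=\emptyset}}\big\langle\bar a^{\,i}_{R,I},c_R\big\rangle_{z(\omega,Z)}.\tag{15}$$

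This is the contribution to (13) of the pieces whose label is small and misses every stuck cell. Let $f(t)$ be its average over uniform $\omega$ and uniform $Z$ of size $t$. We call $f(0)$ the *value* of the history, and we put $\Gamma=\max_tf(t)(1+\eta)^{-t}$.

By (13), every value is at most 1. The constant term has the empty label, so every value is at least $1/\rho$. We first show that additional tracks increase the contribution. The use of random tracks goes back to [26]; see also [11, 14].

**Proposition 7.** *Every history satisfies $\Gamma\ge9f(0)-O(kW2^{-h})$.*

*Proof.* Average (13) over $\omega$, over $Z$ of size $t$, over $\nu_{z(\omega,Z)}$, and over the free pointers. The left-hand side is $t+1$. By (14), labels that are not small contribute at most $W2^{-k}$. What remains is $f(t)$ plus the average of

$$\sum_R\kappa_R\sum_{I\text{ small}}\Big(1-\prod_{e\in I}(1-z_e)\Big)\big\langle\bar a^{\,i}_{R,I},c_R\big\rangle_z.$$

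By Proposition 3, this expression is within $W8^{-h}$ of a polynomial in the variables of the current mixer. Each of its monomials has degree at most $2h$, contains an exit, and contains fewer than $h$ other cells.

Such a monomial misses one of the $h$ Beneš networks. Fix the permutations of all the others. The cells of the monomial before the missed network are lit exactly when $Z$ contains $l$ specified entrances, for some $l\ge0$. Its cells after the missed network are lit exactly when $l'\ge1$ specified outputs of that network are lit. Here $l+l'\le2h$.

The lit outputs form a uniform set of size $t+1$, independent of $Z$. In falling factorial notation, the monomial therefore has mean

$$\frac{(t)_l}{(k-1)_l}\cdot\frac{(t+1)_{l'}}{(k)_{l'}}.$$

This polynomial in $t$ vanishes at $t=-1$, as does $t+1$. Consequently, $f$ is within $2W8^{-h}$ of a polynomial $P$ of degree at most $2h$ with $P(-1)=0$. Newton's formula reads $P(-1)=\sum_{s=0}^{2h}(-1)^s\Delta^sP(0)$. Hence

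$$f(0)\le\sum_{s=1}^{2h}|\Delta^sf(0)|+4W2^{-h}.$$

The condition that no cell of $I$ is lit is a sum of $m^{|I|}$ products of indicators, one for each value of $u$ on $I$. Thus $\mathbb E_\omega F_\omega$ has weight at most $2^hW$. Apply Proposition 6 with $\ell=k-1$, noting that $2h\le\delta\ell$. The sum above is at most $2\Gamma/19+2hW2^{-h}$. ■

Next we merge all the lit tracks into one track of the following stage.

**Proposition 8.** *For every history at a stage $i<L$, some history at stage $i+1$ has value at least $\Gamma/2-O(kW2^{-h})$.*

*Proof.* Choose $\omega$ and $Z$ with $F_\omega(Z)\ge\Gamma(1+\eta)^t$, where $t=|Z|$. Put $z=z(\omega,Z)$, and let $e_1<\dots<e_{t+1}$ be the lit exits of stage $i$.

Choose a row $w\in[k]$ and the pointers of stage $i$ uniformly. Let $C_p=\{(p,w'):w'<w\}$. Add to $z$ all of row $w$ of the grid and the column segments $C_{\sigma(e_1)},\dots,C_{\sigma(e_{t+1})}$. Every lit exit now has a lit path to entrance $w$ of stage $i+1$, so we have a history at that stage.

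We bound its expected value. Let $\omega'$ be the random choice of tracks in stage $i+1$, and let $T_w$ be the union of row $w$ and the track from entrance $w$. For fixed $\omega'$, the sets $T_1,\dots,T_k$ are disjoint.

Put $\theta=\eta/2$ and $\epsilon=4\Lambda e^{-\theta^2k/32}=O(2^{-4h})$. Fix $c=c_R$ and a piece $a=a^i_{R,J,I}$, where $I$ and $J$ are small and $I\cap z=\emptyset$. At most $D$ of the sets $T_w$ meet $J$. Proposition 4(b), with $a_w=\bar a\cdot1[T_w\cap J=\emptyset]$, gives

$$\mathbb E_w\Big[1[T_w\cap J=\emptyset]\,\langle\bar a,c\rangle_{z\cup T_w}\Big]\ge\Big(1-\frac Dk-\theta\Big)\langle\bar a,c\rangle_z-\epsilon.\tag{16}$$

Now fix $w$ and add the column segments one at a time. Define

$$\mu_l=\mathbb E_\sigma\big\langle a(\cdot,\sigma),c\big\rangle_{z\cup T_w\cup C_{\sigma(e_1)}\cup\dots\cup C_{\sigma(e_l)}},$$

where the average is over the free pointers. Thus $\mu_0=\langle\bar a,c\rangle_{z\cup T_w}$.

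Condition on the pointers of all exits that precede $e_l$. This fixes the first $l-1$ segments. Let $A(u)$ be the conditional mean of $a$, and let $A_p(u)$ be its mean given also $\sigma(e_l)=p$. Then $A$ is the average of the $A_p$. Since $e_l\notin I$, (12) gives $A_p\le\Lambda A$.

Apply Proposition 4(b) to the functions $A_p/\Lambda\le A$ and the disjoint sets $C_1,\dots,C_q$, with parameter $\theta/\Lambda$. Multiply by $\Lambda$ and remove the conditioning. Since $q=\Lambda^2k$, the result is

$$\mu_l\ge(1-\theta)\mu_{l-1}-\epsilon.\tag{17}$$

We have $(1-\theta)(1+\eta)\ge1$ and $(1-D/k-\theta)(1-\theta)\ge1/2$. Therefore (16) and (17) yield

$$\mathbb E_{w,\omega'}\big[1[T_w\cap J=\emptyset]\,\mu_{t+1}\big]\ge\frac{\langle\bar a,c\rangle_z}{2(1+\eta)^t}-(k+1)\epsilon.$$

Multiply by $\kappa_R$ and sum over the pieces under consideration, of which there are at most $4^h$ for each $R$. Because $\sum_Ia^i_{R,J,I}=a^{i+1}_{R,J}$, the left-hand side is at most the expected value of the new history. By (14) for stage $i+1$, the terms $\kappa_R\langle\bar a,c\rangle_z$ sum to at least $F_\omega(Z)-W2^{-k}$. The claim follows. ■

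**Theorem 3.** *There is a constant $0<\gamma<1$ such that the following holds for all large $n$ and all $2\le\rho\le2^{\gamma(n/\log n)^{1/3}}$. On some instance with $n$ nodes, maximum degree three, and thresholds at most two, every linear formulation with gap at most $\rho$ has size at least*

$$2^{\gamma\sqrt{n/(\log n\,\log\rho)}}.$$

*Proof.* Put $L=\lfloor\log\rho\rfloor+2$. Let $k$ be the largest power of two with $C_0Lk^2\log n\le n$, and take the instance of Proposition 2. Then $h=\Theta(\sqrt{n/(\log n\log\rho)})$. For small enough $\gamma$, the restriction on $\rho$ gives $n\rho\le2^{h/4}$.

Suppose that a formulation has gap at most $\rho$ and size $N\le2^{h/4}-2$. Then $W\rho\le2^{h/2}$, so the error terms in Propositions 7 and 8 are $o(1/\rho)$. Every value is at least $1/\rho$. Hence, for each history before stage $L$, some history at the next stage has at least twice its value.

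Some history at stage $L$ thus has value at least $2^{L-1}/\rho>1$, a contradiction. Therefore $N>2^{h/4}-2$, which gives the stated bound for small enough $\gamma$. ■

## 4 | THE TRADEOFF AND EXISTING FORMULATIONS

Let $N(n,\rho)$ be the least $N$ such that every instance with $n$ nodes has a linear formulation of size at most $N$ and gap at most $\rho$.

**Theorem 4.** *Let $n$ be large and put $\rho^*=2^{\gamma(n/\log n)^{1/3}}$.*

*(a) For $2n\le\rho\le\rho^*$,*

$$\frac{\gamma}{\sqrt{\log n}}\sqrt{\frac n{\log\rho}}\ \le\ \log N(n,\rho)\ \le\ O(\log^2n)\sqrt{\frac n{\log\rho}}.$$

*In particular, $N(n,\rho)=2^{n^{1/2+o(1)}}$ whenever $2n\le\rho\le n^{O(1)}$.*

*(b) Every instance has a linear formulation whose size and gap are both $2^{O(n^{1/3}\log^{4/3}n)}$. On some instance of maximum degree three, no linear formulation has both size and gap at most $\rho^*$.*

*(c) For some $N=2^{O(n^{1/3}\log^2n)}$, every instance has a semidefinite formulation of size at most $N$ and gap at most $3n^3$. On some instance, every linear formulation of size at most $N$ has gap $2^{\Omega(n^{1/3}/\log^5n)}$.*

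*Proof.* Part (a) combines Theorems 1 and 3. For (b), use Theorem 1 with $\log\rho=n^{1/3}\log^{4/3}n$ and Theorem 3 with $\rho=\rho^*$. For (c), use Theorem 2 with $\rho=3n^3$, and Theorem 3 with $\log\rho$ a small constant multiple of $n^{1/3}/\log^5n$. ■

Part (b) covers the four models for arbitrary graphs discussed in [25]. The time-indexed and linear ordering models are compact. The models BIP and COV have $O(n)$ variables when the maximum degree is three, but they contain exponentially many dicycle inequalities.

These inequalities say that every dicycle has length at least 1, where arc $(i,j)$ has length $l_{ij}\ge0$ equal to one minus its arc variable. They can be replaced by polynomially many constraints. For each root $s$, introduce potentials with $\phi_{ss}=0$. Require $\phi_{sj}\le\phi_{si}+l_{ij}$ for arcs with $j\ne s$, and $\phi_{si}+l_{is}\ge1$ for arcs into $s$. Summing around a dicycle recovers its inequality, and shortest path distances show the converse.

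Hence all four relaxations have worst-case gap above $\rho^*$. They still do after any $\rho^*/2$ valid inequalities, chosen independently of the weights, are added.

Two distinct weights suffice to exhibit a large gap. The lower bound used the gap only through the inequalities $x(B)\ge1/\rho$. On the instance in part (b), a formulation of size at most $\rho^*$ therefore has a feasible point with $x(B)<1/\rho^*$ for some blocking set $B$. Suppose that it also implies $x\le1$. Put weight $w\in[1,\rho^*]$ on $B$ and weight 1 elsewhere. The optimal value is at least $w$, whereas the LP bound is at most $n+1$.

Widely spread weights are also necessary, since $x\ge0$ and $x(V)\ge1$ already give a ratio of at most $n\max_ib_i/\min_ib_i$.

## 5 | CONCLUSIONS

We have studied how the strength of a weight-independent formulation for the WTSS problem depends on its size. For gaps between $2n$ and $2^{\gamma(n/\log n)^{1/3}}$, the hierarchy REC is optimal in the worst case among all linear formulations, up to logarithmic factors in the exponent. Semidefinite constraints achieve a polynomial gap at a size at which no linear formulation can.

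The tradeoff is not determined outside this range. For larger gaps, we expect Theorem 1 to remain essentially optimal, but the error terms of Section 3 then exceed the starting value $1/\rho$. For gaps below $2n$, Theorem 3 applies but we have no matching formulation. It is also open whether the cube root in Theorem 2 is best possible.

The lower bound does not cover weight-dependent preprocessing or cuts separated on demand from a sufficiently large family. The blocking inequalities $x(B)\ge1$ form such a family, and they reduce the gap to at most $n$. Heuristics for separating them are therefore a natural direction for computational work.

## APPENDIX A: PROOF OF PROPOSITION 4

*Proof.* Draw $(\alpha,\beta)$ as in $\mathbb E_\emptyset$. For each coordinate $j$, a fair coin decides whether $\alpha_j$ or $\beta_j$ is disclosed. Let $\xi_j$ record the coin and the disclosed symbol. Given $\xi$, the strings $\alpha$ and $\beta$ are independent, and each undisclosed symbol has two equally likely values. Encode these choices by independent uniform signs $\tau_1,\dots,\tau_\ell$, and put

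$$d_i(\xi)=2\,\big|\mathbb E[ac\,\tau_i\mid\xi]\big|.$$

Fix $i$ and all $\xi_j$ with $j\ne i$. Let $A(p)$ and $A_i(p)$ be the conditional means of $a$ and $a_i$ given $\alpha_i=p$. Let $C(p)$ be the conditional mean of $c$ given $\beta_i=p$. The conditional value of $\mathbb E_\emptyset[a_ic]-\mathbb E_{\{i\}}[a_ic]$ is

$$\frac16\sum_{p\ne p'}A_i(p)\big(C(p')-C(p)\big)\le\frac16\sum_{p\ne p'}A(p)\big(C(p')-C(p)\big)_+.$$

If $p''$ is the third symbol, then

$$A(p)\big(C(p')-C(p)\big)_+\le A(p'')\,|C(p')-C(p)|+C(p')\,|A(p)-A(p'')|.$$

The first term on the right is $d_i$ when $\alpha_i=p''$ is disclosed. The second is $d_i$ when $\beta_i=p'$ is disclosed. Each of the six values of $\xi_i$ occurs twice in the sum. Hence

$$\mathbb E_\emptyset[a_ic]-\mathbb E_{\{i\}}[a_ic]\le2\,\mathbb E\,d_i.$$

For fixed $\xi$, choose the encodings so that every $\mathbb E[ac\,\tau_i\mid\xi]$ is nonnegative. Split according to whether the mean of the $\tau_i$ exceeds $\theta/4$. Since $0\le ac\le1$, Hoeffding's inequality gives

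$$\frac1\ell\sum_id_i(\xi)=2\,\mathbb E\Big[ac\cdot\frac1\ell\sum_i\tau_i\ \Big|\ \xi\Big]\le\frac\theta2\,\mathbb E[ac\mid\xi]+2e^{-\theta^2\ell/32}.$$

Averaging over $\xi$ proves (a).

For (b), apply the simulation of Section 3.2 to the $3\times3$ identity matrix and the sets $T_i\setminus z$. Use (a) for each choice of the random permutations, and average. ■

## APPENDIX B: PROOF OF PROPOSITION 6

*Proof.* We express $\Delta^sf(0)$ as a correlation on a random set $S$ of $s$ coordinates. Pieces whose labels miss most of $S$ have little correlation. Pieces whose labels contain much of $S$ have little mass, by a counting argument in the spirit of Klauck [17].

**Constants.** Choose an integer $C\ge10$ with $2e^4(C/2)^{-1/4}\le1/20$, and put $\eta=1/C$. Choose $0<\delta\le\eta^2/128$ so small that

$$(4e^3)^\delta(e/\delta)^{2\delta}<e^{\eta^2/64}.\tag{B1}$$

Put $\Lambda_0=8^{1/\delta}$. Let $m_0$ be a power of four with $4\Lambda_0m_0^{-1/4}\le1/20$, and put $m=6m_0$.

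Let $H$ be a Hadamard matrix of order $m_0$ whose entries sum to zero. To obtain one, start with the $4\times4$ matrix that has $-1$ on the diagonal and $1$ elsewhere, negate two rows, and take a tensor power. With respect to the uniform measures, $H$ has operator norm $m_0^{-1/2}$.

**The correlation.** For $\alpha,\beta\in[3]^\ell$ and $\xi,\zeta\in[m_0]^\ell$, put

$$Z=\{i:\alpha_i=\beta_i\text{ and }H(\xi_i,\zeta_i)=1\}.$$

The underlying 0-1 matrix has $3m_0=m/2$ rows. The simulation of Section 3.2 therefore gives an identity

$$F(Z)=\sum_R\kappa_R\,a_R(\alpha,\xi)\,c_R(\beta,\zeta),\qquad\sum_R\kappa_R\le W,$$

with $\kappa_R\ge0$ and all factors in $[0,1]$.

Extend $\mathbb E_S$ by taking $\xi$ and $\zeta$ independent and uniform. Then $Z$ is a uniform subset of $S$. With $H_S=\prod_{i\in S}H(\xi_i,\zeta_i)$, it follows that

$$\Delta^sf(0)=2^s\mathop{\mathbb E}_{|S|=s}\mathbb E_S[F(Z)H_S],\qquad\mathop{\mathbb E}_{|S|=t}\mathbb E_S[F(Z)]\le\Gamma(1+\eta)^t.\tag{B2}$$

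Apply Proposition 5, with parameter $\Lambda_0$, to every $a_R(\alpha,\cdot)$ and every $c_R(\beta,\cdot)$. This splits the identity into pieces $P=(R,I,J)$. Under any $\mathbb E_S$, the pieces with $|I|>\delta\ell$ or $|J|>\delta\ell$ have total mass at most $2\cdot2^\ell\Lambda_0^{-\delta\ell}W=2\cdot4^{-\ell}W$. Set them aside.

For each remaining piece, put $U_P=I\cup J$ and $\mu_P(S)=\kappa_R\,\mathbb E_S[a_{R,I}\,c_{R,J}]$. There are at most $(e/\delta)^{2\delta\ell}$ such pieces for each $R$.

**Case 1: $|S\cap U_P|\le s/4$.** Fix $\alpha$ and $\beta$. By the last assertion of Proposition 5, the conditional mean of $a_{R,I}$ given $\xi_S$ is at most $\Lambda_0^sm_0^{s/4}$ times its overall mean. Its $L^2$ norm is thus at most $(\Lambda_0^sm_0^{s/4})^{1/2}$ times that mean. The same holds for $c_{R,J}$. Since $H_S$ has operator norm $m_0^{-s/2}$,

$$\kappa_R\,\big|\mathbb E_S[a_{R,I}\,c_{R,J}\,H_S]\big|\le\big(\Lambda_0m_0^{-1/4}\big)^s\mu_P(S).$$

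By (B2) and the choice of $m_0$, these pairs $(S,P)$ contribute at most $20^{-s}\Gamma$ to $|\Delta^sf(0)|$.

**Case 2: $|S\cap U_P|>s/4$.** These pairs contribute at most $2^s\Phi(s)$, where

$$\Phi(t)=\mathop{\mathbb E}_{|S|=t}\sum_P\mu_P(S)\,1\big[|S\cap U_P|>s/4\big].$$

Let $s\le t<Cs$, so that $t\le\ell/2$. Fix a piece and a set $S$ of size $t$. At most a fraction $4\delta\le\eta$ of the indices outside $S$ lie in $U_P$.

Average out $\xi$ and $\zeta$, and condition on $\alpha_S=\beta_S$. Apply Proposition 4(a) to the coordinates outside $S$, with $\theta=\eta$ and $a_i=a\cdot1[i\notin U_P]$. This gives

$$\mathop{\mathbb E}_{i\notin S}\big[1[i\notin U_P]\,\mu_P(S\cup\{i\})\big]\ge(1-2\eta)\mu_P(S)-4\kappa_Re^{-\eta^2\ell/64}.$$

Multiply by $1[|S\cap U_P|>s/4]$, sum over $P$, and average over $S$. The set $S'=S\cup\{i\}$ is uniform of size $t+1$, and $i$ is uniform in $S'$. When $i\notin U_P$, we have $S'\cap U_P=S\cap U_P$. If this intersection has more than $s/4$ elements, a uniform element of $S'$ avoids it with probability at most $1-s/(4(t+1))$. Therefore

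$$(1-2\eta)\Phi(t)\le\Big(1-\frac s{4(t+1)}\Big)\Phi(t+1)+\epsilon_1,\qquad\epsilon_1=4W(e/\delta)^{2\delta\ell}e^{-\eta^2\ell/64}.$$

Iterate from $t=s$ to $t=Cs-1$. We have $(1-2\eta)^{-Cs}\le e^{3s}$ and $\sum_{j=s+1}^{Cs}1/j\ge\ln(C/2)$. Also $\Phi(Cs)\le e^s\Gamma$ by (B2). Thus

$$2^s\Phi(s)\le(2e^3)^s\big((C/2)^{-s/4}e^s\Gamma+\ell\epsilon_1\big)\le20^{-s}\Gamma+(2e^3)^{\delta\ell}\,\ell\epsilon_1.$$

By (B1), the last term is at most $2^{-\delta\ell}W/2$ for large $\ell$. The pieces set aside contribute at most $2^{s+1}4^{-\ell}W$, which obeys the same bound. Adding the three contributions completes the proof. ■
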